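# Sharp variance exponents for logistic regression and pseudolikelihood estimation of strongly inhibitory Strauss processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the logistic regression estimator of Baddeley, Coeurjolly, Rubak and Waagepetersen can be improved for a Strauss process with known range, in any dimension. The interaction parameter $\gamma$ tends to zero after the window has grown to infinity, and the activity is $\gamma^{-L}$ with $L\ge1$. Orders of magnitude are given up to powers of $\log(1/\gamma)$. Let $m$ be the distance from $L$ to the integers.

For every stationary Gibbs measure, logistic regression with a fixed dummy intensity estimates $\log\gamma$ with sandwich variance of order $\gamma^{-(1-m)}$. No Takacs-Fiksel estimating function based on neighbour counts achieves a smaller order. Exact maximum pseudolikelihood, the limit of infinitely many dummy points, has variance of order $\gamma^{-(1+2m)}$. For half-integer $L$ this is the fourth power of the logistic variance. For such $L$, and for finite Strauss processes on growing cubes, logistic regression with Poisson dummy points attains the local minimax rate over all estimators.

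*Keywords:* dummy points, Godambe information, logistic regression, minimax lower bound, pseudolikelihood, Strauss process.

## 1 Introduction

Baddeley et al. (2013) fit a Gibbs point process by a logistic regression that contrasts the data with random dummy points of intensity $\rho$. As $\rho\to\infty$, their score converges to the pseudolikelihood score of Besag (1977). They split the asymptotic covariance into two terms. In their simulations the first is close to the covariance of the exact maximum pseudolikelihood estimator (MPLE), and the second is interpreted as the cost of using finitely many dummy points. Later work, such as Coeurjolly et al. (2016), accordingly treats the logistic estimator as a numerical version of the MPLE.

This suggests three ways to improve it: use more dummy points, place them better, or change the weight function. Coeurjolly et al. (2016) pursue the last of these. They construct semi-optimal Takacs-Fiksel weights by dropping one term of the covariance, and they assess the gain by simulation. Rigorous comparisons are difficult under strong interaction, because the covariances depend on a Gibbs measure that has no closed form and is not known to be unique or mixing.

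In this paper we find the variance exponents for the Strauss (1975) process under strong inhibition and high activity. There are three results, each up to logarithmic factors. First, logistic regression with bounded $\rho$ is optimal among all Takacs-Fiksel estimating functions whose weight depends on the neighbour count, even if their integrals are computed exactly. Second, too many dummy points can be harmful. We determine the variance for the log interaction parameter as $\rho$ ranges from a constant to infinity, and the MPLE can be worse than the logistic estimator by a factor $\gamma^{-3/2}$. Third, a minimax bound for the finite process shows that, at the parameters where this factor is reached, no estimator improves on the logistic rate.

The main tool is a geometric estimate valid for every stationary Gibbs measure. It states that, given the neighbour count of a location, the interaction ball around it has a fair chance of being surrounded by an empty shell of inverse polylogarithmic width.

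Section 2 fixes notation, and Section 3 describes the estimating functions and related work. The results are stated in Section 4 and illustrated in Section 5. The appendices contain the proofs.

## 2 Background on Strauss processes and notation

We take the known interaction range as the unit of length. Let $\mathcal B$ be the closed unit ball of $\mathbb R^d$, $d\ge1$, and let $|\cdot|$ denote volume. Two points are *neighbours* if their distance is at most one. For a configuration $x$, write $x_W=x\cap W$. Let $n(x)$ be the number of points, $n_2(x)$ the number of neighbouring pairs, and $n(u,x)$ the number of neighbours of $u$ in $x\setminus u$.

The Strauss model with parameter $\theta=(\log\beta,\log\gamma)^\top$, $0<\gamma<1$, has conditional intensity $\lambda(u,x)=\lambda_{n(u,x)}$, where
$$\lambda_k=\beta\gamma^k=\exp(\theta^\top t_k),\qquad t_k=(1,k)^\top .$$
A *stationary Strauss process* is any stationary point process $X$ satisfying the Georgii-Nguyen-Zessin (GNZ) formula
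$$\mathrm E\sum_{u\in X}f(u,X\setminus u)=\mathrm E\int f(u,X)\lambda(u,X)\,\mathrm du,\qquad f\ge0. \tag{2.1}$$

For bounded $\Lambda$, let $\mu=\sum_{n\ge0}\mathrm du_1\cdots\mathrm du_n/n!$ be the reference measure on configurations in $\Lambda$. By Nguyen and Zessin (1979), the conditional $\mu$-density of $X_\Lambda$ given $X_{\Lambda^c}$ is proportional to
$$\omega(x)=\beta^{n(x)}\gamma^{\,n_2(x)+\sum_{u\in x}n(u,X_{\Lambda^c})}. \tag{2.2}$$
The *finite Strauss process* on $\Lambda$ has this density with an empty exterior.

For a stationary Strauss process define
$$p_k=\mathrm P\{n(0,X)=k\},\qquad q_k=\lambda_kp_k,\qquad \pi_{jk}=\int_{\mathcal B}\mathrm P\{n(0,X)=j,\ n(v,X)=k\}\,\mathrm dv .$$
By (2.1), $q_k$ is the intensity of data points having exactly $k$ neighbours. Moreover,
$$\pi_{jk}=\pi_{kj},\qquad \sum_j\pi_{kj}=|\mathcal B|p_k,\qquad (k+1)p_{k+1}=\sum_j\lambda_j\pi_{kj}. \tag{2.3}$$
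The first two identities follow from stationarity. The third is (2.1) with $f(v,x)=\mathbf 1\{v\in\mathcal B,\ n(0,x)=k\}$.

### 2.1 The strong inhibition regime

Fix $L_0<\infty$ and $\rho_0\in(0,1)$. Throughout, $\beta=\gamma^{-L}$ with $0\le L\le L_0$, and
$$\ell=\lfloor L\rfloor,\qquad \varphi=L-\ell,\qquad m=\min(\varphi,1-\varphi),\qquad a=\log(1/\gamma).$$
Thus $\lambda_\ell=\gamma^{-\varphi}\ge1>\lambda_{\ell+1}=\gamma^{1-\varphi}$. A dummy intensity is called *bounded* if $\rho_0\le\rho\le1/\rho_0$.

The letters $c,C$ denote positive constants depending only on $d,L_0,\rho_0$, and on an index $k$ when that index is said to be fixed. We always assume that $\gamma$ is below a threshold with the same dependence. We write
$$f\lesssim g\quad\text{if}\quad f\le a^Cg,$$
and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. Symmetric matrices are compared in the positive-semidefinite order. In particular, these relations are uniform in $L$ and in the choice of Gibbs measure.

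## 3 Estimating functions based on neighbour counts

### 3.1 Estimating functions

The Takacs-Fiksel estimating function with test function $h$ is
$$I_W(h)=\sum_{u\in X_W}h(u,X\setminus u)-\int_Wh(u,X)\lambda(u,X)\,\mathrm du .$$
It has mean zero. For scalar $h$, and whenever the integrals converge absolutely, Coeurjolly and Rubak (2013, Lemma 3.1) show that
$$\begin{aligned}\operatorname{Var}I_W(h)={}&\mathrm E\int_Wh(u)^2\lambda(u)\,\mathrm du+\mathrm E\int_{W^2}h(u)h(v)\{\lambda(u)\lambda(v)-\lambda^{(2)}(u,v)\}\,\mathrm du\,\mathrm dv\\&+\mathrm E\int_{W^2}\Delta_vh(u)\,\Delta_uh(v)\,\lambda^{(2)}(u,v)\,\mathrm du\,\mathrm dv .\end{aligned}\tag{3.1}$$
Here the argument $X$ is suppressed, $\lambda^{(2)}(u,v)=\lambda(u,X)\lambda(v,X\cup u)$, and $\Delta_vh(u)=h(u,X\cup v)-h(u,X)$. The formula also holds for finite processes (Coeurjolly et al., 2016, equation (2.8)).

We call $h$ *count based* if $h(u,x)=h_{n(u,x)}$ for a sequence $(h_k)$ of at most exponential growth. The sequence and its growth rate may depend on $\theta$. For a stationary Strauss process, put $G(h)=\lim|W|^{-1}\operatorname{Var}I_W(h)$ along growing cubes. For a scalar sequence $g$, (3.1) gives
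$$G(g)=\sum_kg_k^2q_k+\sum_{j,k}\lambda_j\lambda_k\pi_{jk}\big\{(1-\gamma)g_jg_k+\gamma(g_{j+1}-g_j)(g_{k+1}-g_k)\big\}. \tag{3.2}$$
For $\mathbb R^2$-valued $h$, the sensitivity and the sandwich covariance are
$$S(h)=\sum_kq_kh_kt_k^\top,\qquad \Sigma(h)=S(h)^{-1}G(h)S(h)^{-\top},$$
where $S(h)$ is assumed invertible.

### 3.2 Logistic regression and its variance decomposition

Let $D$ be an independent Poisson, binomial or stratified dummy process of intensity $\rho$. The logistic estimator maximizes the concave function
$$\mathsf{LRL}_W(\theta)=\sum_{u\in X_W}\log\frac{\lambda(u,X)}{\lambda(u,X)+\rho}+\sum_{u\in D_W}\log\frac{\rho}{\lambda(u,X)+\rho}.$$
Given $X$, its score has conditional mean $I_W(h^\rho)$, where $h^\rho_k=t_k\,\rho/(\rho+\lambda_k)$. The sandwich covariance found by Baddeley et al. (2013, equation (4.9) and Theorem 4.3) is
$$\Sigma_\rho=\Sigma(h^\rho)+S(h^\rho)^{-1}G_2\,S(h^\rho)^{-1},\qquad 0\le G_2\le\frac1\rho\sum_k\lambda_kq_k\,h^\rho_k(h^\rho_k)^\top, \tag{3.3}$$
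with equality on the right for Poisson dummy points. The MPLE corresponds to $\rho=\infty$, with $h^\infty_k=t_k$ and $G_2=0$.

For ergodic $X$, and under the usual regularity conditions, these sandwich matrices are the limiting covariances of $|W|^{1/2}(\hat\theta-\theta)$; see also Billiot et al. (2008) and Coeurjolly et al. (2012). Our bounds on the matrices do not need ergodicity.

### 3.3 Relation to existing results

The test functions $h^B$, $B>0$, are the Barker time-invariance weights discussed by Baddeley et al. (2013), whose simulations favour $B=\rho$. For Poisson models that choice is supported by Rathbun (2013). Weights of the same form appear in the acceptance ratio method of Bennett (1976), in bridge sampling (Meng and Wong, 1996), and in intensity estimation for clustered processes (Guan and Shen, 2010). The idea that such weights protect against rare, large importance ratios comes from Bennett and from Meng and Wong.

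For independent data, the analogous method is noise-contrastive estimation (Gutmann and Hyvärinen, 2012; Riou-Durand and Chopin, 2018). There the limit of infinitely many artificial points is maximum likelihood, so it cannot be less efficient. For discrete models, Marlin and de Freitas (2011) compare pseudolikelihood with a reweighted version, and Koehler et al. (2023) relate its efficiency to functional inequalities.

In physics the Strauss process is called the penetrable sphere model. Its tendency to form small clusters at high density was studied by Likos et al. (1998), and Sütő (2011) treats its ground states. We need the frequencies of rare deviations from the ground state at $\gamma>0$, and we obtain them without any assumption on spatial order.

## 4 Theoretical results

### 4.1 Stationary models

In this subsection $X$ is any stationary Strauss process in the regime of Section 2.1. We start with the geometric estimate.

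**Proposition 4.1.** *There is $\varepsilon\ge a^{-C}$, depending only on $d$ and $\gamma$, such that for each fixed $k$*
$$\mathrm P\{n(0,X)=k,\ \text{no }u\in X\text{ satisfies }1<\|u\|\le1+\varepsilon\}\gtrsim p_k .$$

This determines the distribution of the neighbour count up to $\ell+1$.

**Proposition 4.2.** *For each fixed $k$, $p_{k+1}\gtrsim q_k$. For $k\le\ell$, $p_{k+1}\asymp q_k$ and $\pi_{kk}\asymp p_k$. The following orders hold, the first column being omitted if $\ell=0$.*

| | $k=\ell-1$ | $k=\ell$ | $k=\ell+1$ |
|---|---|---|---|
| $p_k\asymp$ | $\gamma^{1+2\varphi}$ | $\gamma^{\varphi}$ | $1$ |
| $q_k\asymp$ | $\gamma^{\varphi}$ | $1$ | $\gamma^{1-\varphi}$ |

It also makes the quadratic form (3.2) essentially diagonal.

**Proposition 4.3.** *Let $\nu_k=q_k(1+\lambda_k)$. Uniformly over scalar sequences $g$ of at most exponential growth,*
$$\sum_kg_k^2\nu_k\ \lesssim\ G(g)\ \le\ C\sum_k(k+1)g_k^2\nu_k .$$

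The role of an information matrix is played by
$$H=\gamma^{\varphi}\,t_\ell t_\ell^\top+\gamma^{1-\varphi}\,t_{\ell+1}t_{\ell+1}^\top .$$
Since $t_\ell,t_{\ell+1}$ form a basis and $t_{\ell+1}-t_\ell=(0,1)^\top$,
$$t_\ell^\top H^{-1}t_\ell=\gamma^{-\varphi},\quad t_{\ell+1}^\top H^{-1}t_{\ell+1}=\gamma^{\varphi-1},\quad (H^{-1})_{22}=\gamma^{-\varphi}+\gamma^{\varphi-1}\asymp\gamma^{m-1}. \tag{4.1}$$

**Theorem 4.4.** *Uniformly over all count based $h$ with invertible sensitivity,*
$$\Sigma(h)\gtrsim H^{-1}.$$
*Logistic regression with bounded $\rho$ attains this bound: $\Sigma_\rho\asymp H^{-1}$.*

The next result describes what happens when $\rho$ grows. Write $\sigma^2(\rho)=(\Sigma_\rho)_{22}$ for the variance of the estimator of $\log\gamma$, and split it as $\sigma_1^2(\rho)+\sigma_2^2(\rho)$ according to (3.3).

**Theorem 4.5.** *If $1\le L\le L_0$, then uniformly in $\rho\in[\rho_0,\infty]$,*
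$$\sigma^2(\rho)\asymp\sigma_1^2(\rho)\asymp\gamma^{m-1}+\min\{\gamma^{-1-2m},\ \rho^2\gamma^{4\varphi-1}\},\qquad \sigma_2^2(\rho)\lesssim\sigma_1^2(\rho)/\rho .$$
*In particular, $\sigma^2(\infty)/\sigma^2(\rho)\asymp\gamma^{-3m}$ for bounded $\rho$. If $0\le L<1$, then $\sigma^2(\rho)\asymp\gamma^{m-1}$ uniformly in $\rho\in[\rho_0,\infty]$.*

**Remark 4.6** (Other dummy designs). Replacing the integral in $I_W(h)$ by a conditionally unbiased estimate leaves the sensitivity unchanged and can only increase the variance. The lower bound in Theorem 4.4 therefore covers every such dummy design, at every intensity.

**Remark 4.7** (Choice of $\rho$). By Lemma A.1, four times the intensity of $X$ is a bounded value of $\rho$ for suitable $\rho_0$. So the population version of the rule of thumb of Baddeley et al. (2013) is optimal in the sense of Theorem 4.4. Their diagnostic $\sigma_2^2/\sigma_1^2$ does not reveal the loss at large $\rho$, because that loss lies in $\sigma_1^2$.

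### 4.2 A lower bound for all estimators

Fix a non-integer $L>1$ and take $L_0=L+1$; constants may now depend on $L$. Let $\Theta_\gamma$ be the closed ball of radius one around $\theta^\circ=(La,-a)^\top$. Let $W_n$ be cubes with $|W_n|\to\infty$. Under $\mathrm P_\theta$, the observation $X_n$ is the finite Strauss process on $W_n$ with parameter $\theta$. Let $k_0$ be an integer nearest to $L$.

**Theorem 4.8.** *There is $C$ such that the following hold for all sufficiently small $\gamma$.*

*(i) Let $z$ be $(1,0)^\top$, $(0,1)^\top$ or $t_{k_0}$. Every sequence of possibly randomized estimators $\hat\psi_n$ satisfies*
$$\liminf_{n\to\infty}\sup_{\theta\in\Theta_\gamma}\mathrm P_\theta\big\{|W_n|(\hat\psi_n-z^\top\theta)^2\ge a^{-C}\gamma^{-m}\big\}\ge\frac13 .$$

*(ii) Let $\hat\theta_n$ be the logistic estimator with Poisson dummy points of bounded intensity, and count non-existence as an infinite error. Then*
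$$\limsup_{n\to\infty}\sup_{\theta\in\Theta_\gamma}\mathrm P_\theta\big\{|W_n|(\hat\theta_n-\theta)^\top H(\hat\theta_n-\theta)>a^C\big\}\le\frac1a .$$

By (4.1), $t_{k_0}^\top H^{-1}t_{k_0}=\gamma^{-m}$. Hence, up to logarithmic factors, logistic regression attains the local minimax rate for $\log\lambda_{k_0}$. If $L$ is a half-integer, both eigenvalues of $H$ have order $\gamma^{1/2}$, and it attains the local minimax rate for the whole vector $\theta$.

**Remark 4.9** (What remains open). The powers of $\log(1/\gamma)$ are not determined. When $m<1/2$, Theorem 4.8 places the minimax squared error for $\log\gamma$, multiplied by $|W_n|$, only between the orders $\gamma^{-m}$ and $\gamma^{m-1}$. Test functions that use more than the neighbour count, such as the semi-optimal weights, are subject to Theorem 4.8(i) but not to Theorem 4.4.

## 5 An example

Take $\beta=\gamma^{-3/2}$. Most data points then have exactly one neighbour, while points with none and points with two each have intensity of order $\gamma^{1/2}$. Theorem 4.5 gives the following variances for $\log\gamma$.

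| Dummy intensity | Order of $\sigma^2(\rho)$ |
|---|---|
| $1\le\rho\le\beta^{1/2}$ | $\gamma^{-1/2}$ |
| $\beta^{1/2}\le\rho\le\beta$ | $\rho^2\gamma$ |
| $\beta\le\rho\le\infty$, including the exact MPLE | $\gamma^{-2}$ |

The loss comes from holes in the pattern. Locations without neighbours occupy a fraction $p_0\asymp\gamma^2$ of space, and the pseudolikelihood integral gives them weight $\beta$. They contribute $\beta^2p_0\asymp\gamma^{-1}$ to the variance of the score, while the sensitivity for $\log\gamma$ is only of order $\gamma^{1/2}$. Logistic regression caps the weight of a hole at $\rho$.

This regime is denser than those simulated by Baddeley et al. (2013), and the example does not conflict with their findings.

# Appendices

## A The distribution of the neighbour count

### A.1 Preliminary bounds

**Lemma A.1.** *(a) For each fixed $k$, $p_k\ge\gamma^C$ and $q_k\ge\gamma^C$.*

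*(b) There is a constant $K$ such that $q_k\le\gamma^{ck}q_j$ whenever $k\ge K$ and $j<k$.*

*(c) The intensity $\sum_kq_k$ lies between $c$ and $C$.*

*Proof.* If $Q$ has diameter at most one, its points are mutual neighbours. Iterating (2.1) to bound the $N$th factorial moment gives
$$\mathrm P\{n(X_Q)\ge N\}\le\beta^N\gamma^{N(N-1)/2}. \tag{A.1}$$

(a) By (A.1), there is a constant $N$ with $\mathrm P\{n(X_{2\mathcal B})\le N\}\ge1/2$. By (2.2), this probability is at most $e^{|2\mathcal B|}\beta^N\,\mathrm P(X_{2\mathcal B}=\emptyset)$. Also by (2.2),
$$p_k\ge\frac{(\beta|\mathcal B|)^k}{k!}\gamma^{k(k-1)/2}\,\mathrm P(X_{2\mathcal B}=\emptyset).$$
Together with $q_k\ge\gamma^kp_k$, this proves (a).

(b) Cover $\mathcal B$ by $\kappa$ sets of diameter at most one. Among any $k$ points of $\mathcal B$, one has at least $k/\kappa-1$ neighbours. Removing it by (2.1) gives $p_k\le|\mathcal B|\beta\gamma^{k/\kappa-1}p_{k-1}$. Hence there are constants $c$ and $K_1\ge L_0$ such that, for $k\ge K_1$,
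$$q_k\le p_k\le\gamma^{2ck},\qquad q_k\le\gamma^{2ck}q_{k-1}.$$
The second inequality proves (b) for $j\ge K_1$. For $j<K_1$, use the first inequality and (a), with $K$ large.

(c) Let $\alpha$ be the intensity. Then $|\mathcal B|\alpha=\sum_kkp_k$, which lies in $[1-p_0,C]$ by the bound just proved. Moreover $\alpha\ge q_0\ge p_0$. $\square$

### A.2 Proof of Proposition 4.1

We open the shell by dilating the pattern outside $\mathcal B$. To avoid creating new neighbours, some points must be deleted where the dilation ends, at a cost of $\beta$ each. A pigeonhole argument finds a scale at which this cost is outweighed by the room gained by other points. Deformations that respect a discontinuous potential have been used for other purposes, for example by Richthammer (2007).

Fix $k$. Put $M=\lceil a^4\rceil$ and $J=2d+3$, and for $1\le j\le J$ let
$$r_j=3(M+1)j,\qquad \varepsilon_j=M^{-(d+2)(J+1-j)}.$$
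Set $\varepsilon=\varepsilon_1$ and $\Lambda=(r_J+2)\mathcal B$.

Tile space by cubes of diameter $1/2$, and call a configuration *sparse* if each cube contains at most $N$ points. By (A.1) and Lemma A.1(a), the constant $N$ can be chosen so that $X_\Lambda$ fails to be sparse with probability at most $p_k/2$. A sparse configuration in $\Lambda$ has at most $n_0=CM^d$ points.

Let $F$ be the set of sparse $x\subset\Lambda$ with $n(0,x)=k$. Let $F'$ be the set of all $x\subset\Lambda$ with $n(0,x)=k$ and no point in $\{1<\|u\|\le1+\varepsilon\}$. Since $\mathrm P(X_\Lambda\in F)\ge p_k/2$, it suffices to prove, for every exterior configuration in (2.2), that
$$\int_F\omega\,\mathrm d\mu\le M^C\int_{F'}\omega\,\mathrm d\mu. \tag{A.2}$$

*Step 1. Choice of scale.* Let $x\in F$. Call $u\in x$ *$j$-critical* if some $v\in x$ satisfies $1<\|u-v\|\le1+\varepsilon_j$. Let $N_j$ count the $j$-critical points with $3<\|u\|\le r_j$.

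There is $j<J$ with $N_{j+1}\le\sqrt M\,N_j$. Otherwise $N_2\ge1$ and $N_J\ge M^{(J-2)/2}=M^{d+1/2}>n_0$, which is impossible.

For this $j$, consider the $M$ disjoint shells $\{r<\|u\|\le r+3\}$ with $r=r_j+3i$, $1\le i\le M$. They lie in $r_{j+1}\mathcal B$. So one of them contains only $b\le N_{j+1}/M\le N_j/\sqrt M$ points that are $(j+1)$-critical. Denote these by $\mathbf w=(w_1,\dots,w_b)$.

Among the points counted by $N_j$, choose a maximal family $\mathbf u=(u_1,\dots,u_s)$ with mutual distances exceeding two. Sparseness gives $N_j\le Cs$, and hence
$$b\le Cs/\sqrt M. \tag{A.3}$$
Let $y$ consist of the remaining points of $x$. Then:

1. $y\cup\mathbf u\cup\mathbf w\in F$;
2. $3<\|u_i\|\le r_j$ for all $i$, and the $u_i$ have mutual distances exceeding two;
3. for each $i$, some $v\in y$ satisfies $1<\|u_i-v\|\le1+\varepsilon_j$;
4. the $w_i$ lie in $\{r<\|u\|\le r+3\}$, and no point of $y$ in this shell is $(j+1)$-critical.

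Property 3 holds because a point witnessing that $u_i$ is critical lies within distance two of $u_i$. It therefore belongs neither to $\mathbf u$ nor to the shell.

There are at most $M^C$ possible quadruples $(j,r,s,b)$. Fix one satisfying (A.3), and let $F_*$ be the set of triples $(y,\mathbf u,\mathbf w)$ with properties 1–4. By the definition of $\mu$, the configurations that admit such a decomposition contribute to the left side of (A.2) at most
$$\mathcal I=\int_{F_*}\omega(y\cup\mathbf u\cup\mathbf w)\,\mu(\mathrm dy)\,\mathrm d\mathbf u\,\mathrm d\mathbf w .$$

*Step 2. The deformation.* Put $\tau=\varepsilon_{j+1}/(2r_J)$, so that $\tau\ge\varepsilon$. Let $T$ be the radial map sending radius $t$ to $\psi(t)$, where
$$\psi(t)=t\ \text{ if } t\le1\text{ or }t\ge r+1,\qquad \psi(t)=(1+\tau)t\ \text{ if }1<t\le r,$$
and $\psi$ is affine on $[r,r+1]$. The map $T$ is injective and maps $\Lambda$ into itself. Its range omits $\{1<\|u\|\le1+\tau\}$. It moves points by at most $\tau r\le\varepsilon_{j+1}/2$. Its Jacobian is at least $1-\tau r\ge1-M^{-d-2}$ almost everywhere.

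Take $(y,\mathbf u,\mathbf w)\in F_*$ and any $\mathbf u'$ with $\|u_i'-u_i\|\le\tau/2$ for all $i$. Delete $\mathbf w$, send each $u_i$ to $Tu_i'$, and send every other point $v$ to $Tv$. Exterior points stay fixed.

We claim that no new pair of neighbours is created. Every displacement is less than $1/2$, so only pairs at a distance in $(1,2]$ need checking. There are three cases.

- *The pair is $\{u_i,v\}$.* By property 2, $v\in y$, and both $v$ and $u_i'$ have norm in $(1,r]$. Thus $\|Tu_i'-Tv\|>(1+\tau)(1-\tau/2)\ge1$.
- *The pair $\{v,v'\}$ contains no $u_i$, and $\|v'\|\le\|v\|\le r$.* If both points or neither lie in $\mathcal B$, their distance is multiplied by $1$ or by $1+\tau$. Otherwise the new difference is $v-v'+\tau v$. This is no shorter than $v-v'$, because $v^\top(v-v')\ge0$.
- *The pair $\{v,v'\}$ contains no $u_i$, $\|v'\|\le\|v\|$, and $\|v\|>r$.* If $\|v\|>r+3$, neither point moves. Otherwise property 4 gives $\|v-v'\|>1+\varepsilon_{j+1}$, and the distance decreases by at most $\varepsilon_{j+1}$.

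This proves the claim. The points in $\mathcal B$ are untouched and $\gamma<1$, so for almost all such $\mathbf u'$,
$$T(y\cup\mathbf u')\in F',\qquad \omega(y\cup\mathbf u\cup\mathbf w)\le\beta^b\,\omega\big(T(y\cup\mathbf u')\big). \tag{A.4}$$

*Step 3. Comparison of volumes.* Average (A.4) over $\mathbf u'$, which ranges over a set of volume $(c\tau^d)^s$, and change the order of integration.

Given $y$ and $\mathbf u'$, each $u_i$ lies within $\tau/2$ of $u_i'$. By property 3 and sparseness, it also lies in one of at most $C$ shells of inner radius one and thickness $\varepsilon_j$. So it ranges over a set of volume at most $C\tau^{d-1}\varepsilon_j$. Each $w_i$ ranges over at most $\Lambda$. With $\Phi(x)=\mathbf 1\{n(x)\le n_0,\ Tx\in F'\}\,\omega(Tx)$, we get
$$\mathcal I\le(\beta|\Lambda|)^b\Big(\frac{C\varepsilon_j}{\tau}\Big)^s\int\Phi(y\cup\mathbf u')\,\mu(\mathrm dy)\,\mathrm d\mathbf u'\le(\beta|\Lambda|)^b\Big(\frac{Cn_0\varepsilon_j}{\tau}\Big)^s\int\Phi\,\mathrm d\mu .$$
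The factor $n_0^s$ bounds the number of ways to select $\mathbf u'$ from $y\cup\mathbf u'$.

By (A.3), $(\beta|\Lambda|)^b\le\exp(Cas/\sqrt M)\le e^s$. Next, $n_0\varepsilon_j/\tau=2r_Jn_0M^{-d-2}\le C/M$. Finally, a change of variables gives
$$\int\Phi\,\mathrm d\mu\le(1-M^{-d-2})^{-n_0}\int_{F'}\omega\,\mathrm d\mu\le2\int_{F'}\omega\,\mathrm d\mu .$$
Hence $\mathcal I\le2(C/M)^s\int_{F'}\omega\,\mathrm d\mu\le2\int_{F'}\omega\,\mathrm d\mu$. This includes the case $s=0$, in which $b=0$. Summing over the quadruples proves (A.2). $\square$

### A.3 Proof of Proposition 4.2

On the event in Proposition 4.1, $n(v,X)\le k$ for all $\|v\|\le\varepsilon$. Therefore
$$\sum_{j\le k}\pi_{kj}\gtrsim p_k. \tag{A.5}$$
Since $\lambda_j$ decreases in $j$, (2.3) gives $p_{k+1}\gtrsim\lambda_kp_k=q_k$.

For $j<\ell$ we have $\lambda_j\ge1/\gamma$ and $\lambda_{j+1}\ge1$, so $p_j\lesssim\gamma p_{j+1}$ and $q_j\lesssim q_{j+1}$. Now let $k\le\ell$. Then $\sum_{j<k}\pi_{kj}\le|\mathcal B|\sum_{j<k}p_j\lesssim\gamma p_k$, and (A.5) yields $\pi_{kk}\asymp p_k$. Splitting the last sum in (2.3) at $j=k$ gives
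$$(k+1)p_{k+1}\le|\mathcal B|\sum_{j<k}q_j+|\mathcal B|\lambda_kp_k\lesssim q_k .$$
Thus $p_{k+1}\asymp q_k$.

It follows that $q_k\lesssim q_\ell$ for all $k\le\ell+1$. Since $\sum_{k\ge\ell+2}q_k\le\lambda_{\ell+2}\le\gamma$, Lemma A.1(c) shows that $q_\ell\asymp1$. The rest of the table follows from $q_k=\lambda_kp_k$ and $p_{k+1}\asymp q_k$. $\square$

The same relations, together with $q_k\le\lambda_k$, give bounds that we use below:
$$q_k\lesssim\gamma q_{k+1}\ \text{ and }\ p_k\lesssim\gamma^2p_{k+1}\quad(k\le\ell-2),\qquad\sum_{k\ge\ell+2}k^3q_k\le C\gamma^{2-\varphi}. \tag{A.6}$$

## B Proof of Proposition 4.3

By Lemma A.1(b), $q_k$ decays faster than any exponential, so all series below converge absolutely. Define symmetric arrays by
$$f_{jk}=\lambda_j\lambda_k\pi_{jk},\qquad e_{j+1,k+1}=\gamma f_{jk},\qquad e_{0k}=e_{k0}=0 .$$
Expanding (3.2) gives $G(g)=\sum_{j,k}G_{jk}g_jg_k$, where
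$$G_{jk}=q_k\mathbf 1\{j=k\}+f_{jk}+e_{jk}-e_{j,k+1}-e_{j+1,k}.$$
From (2.3),
$$\sum_je_{jk}=kq_k,\qquad f_{jk}\le|\mathcal B|\lambda_jq_k,\qquad e_{j,k+1}\le|\mathcal B|\lambda_jq_k. \tag{B.1}$$

Put $\delta_k=q_k+f_{kk}+e_{kk}$. For $k\le\ell$, Proposition 4.2 gives $f_{kk}\asymp\lambda_kq_k$. For $k>\ell$, we have $\nu_k\le2q_k$. Hence, uniformly in $k$,
$$\nu_k\lesssim\delta_k\le C(k+1)\nu_k. \tag{B.2}$$
Let $R_{jk}=G_{jk}-\delta_k\mathbf 1\{j=k\}$. We shall prove that
$$|R_{jk}|\le\gamma^{c(j+k+1)}(\nu_j\nu_k)^{1/2}\qquad\text{for all }j,k. \tag{B.3}$$
The Cauchy-Schwarz inequality then gives $|\sum_{j,k}R_{jk}g_jg_k|\le C\gamma^c\sum_kg_k^2\nu_k$. Since $\gamma^c$ is smaller than any fixed power of $1/a$ for small $\gamma$, the proposition follows from (B.2).

*Step 1. One large index.* Let $k\ge K$ and $j<k$. By (B.1) and Lemma A.1(b),
$$|R_{jk}|\le C(k+\beta)q_k\le C(k+\beta)\gamma^{ck/2}(q_jq_k)^{1/2}.$$
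Also $|R_{kk}|=2e_{k,k+1}\le2|\mathcal B|\gamma^{k-L}q_k$. If the constant $K$ is large enough, these bounds and symmetry give (B.3) whenever $\max(j,k)\ge K$.

*Step 2. Bounded indices.* For $1\le j,k\le K$, (B.1) and Proposition 4.2 give
$$e_{jk}\le|\mathcal B|\lambda_kq_{j-1}\lesssim\lambda_kp_j=\gamma^{k-j}q_j. \tag{B.4}$$
The final bound is trivial if an index is zero.

Now let $j,k<K$. If $j<k$, multiplying (B.4) by $e_{jk}\le kq_k$ gives $e_{jk}^2\lesssim\gamma\nu_j\nu_k$. For any $j,k$, (B.1) and (B.4) give
$$e_{j,k+1}^2\lesssim(\lambda_jq_k)(\gamma^{k+1-j}q_j)=\gamma\lambda_kq_kq_j\le\gamma\nu_j\nu_k ,$$
and by symmetry the same bound holds for $e_{j+1,k}^2$.

Finally, let $j<k$. Since $\pi_{jk}\le|\mathcal B|\min(p_j,p_k)$,
$$f_{jk}^2\le|\mathcal B|^2\,\nu_j\nu_k\,\min(1,\lambda_k)\min(1,p_j/p_k).$$
The product of the two minima is $\lesssim\gamma$ in every case. If $k\le\ell$, then $p_j/p_k\lesssim\gamma$. If $k=\ell+1$, then $\lambda_k=\gamma^{1-\varphi}$ and $p_j/p_k\lesssim\gamma^\varphi$. If $k\ge\ell+2$, then $\lambda_k\le\gamma$.

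Thus $|R_{jk}|\lesssim(\gamma\nu_j\nu_k)^{1/2}$ for $j,k<K$. After decreasing $c$, this completes the proof of (B.3). $\square$

## C Proofs of Theorems 4.4 and 4.5

### C.1 Proof of Theorem 4.4

For $i=0,1$ let
$$\mathcal J_i=\sum_k(k+1)^i\frac{q_k}{1+\lambda_k}\,t_kt_k^\top .$$
The coefficient $q_k/(1+\lambda_k)$ is within a factor two of $\min(p_k,q_k)$. By Proposition 4.2, the terms $k=\ell,\ell+1$ sum to a matrix $\asymp H$. By the same proposition and (A.6), the other terms have total norm $\lesssim\gamma$. The smallest eigenvalue of $H$ is at least $c\gamma$. Therefore $\mathcal J_0\asymp\mathcal J_1\asymp H$.

For $z\in\mathbb R^2$, put $g_k=z^\top S(h)^{-1}h_k$. Then $z^\top\Sigma(h)z=G(g)$ and $\sum_kg_kq_kt_k=z$. Since $q_k^2/\nu_k=q_k/(1+\lambda_k)$, the Cauchy-Schwarz inequality gives
$$z^\top\mathcal J_0^{-1}z=\sum_kg_kq_k\,t_k^\top\mathcal J_0^{-1}z\le\Big(\sum_kg_k^2\nu_k\Big)^{1/2}\big(z^\top\mathcal J_0^{-1}z\big)^{1/2}.$$
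Proposition 4.3 now yields $\Sigma(h)\gtrsim\mathcal J_0^{-1}\asymp H^{-1}$.

For bounded $\rho$, the factor $\rho/(\rho+\lambda_k)$ is within constant multiples of $1/(1+\lambda_k)$. So $S=S(h^\rho)$ is symmetric and $S\asymp H$. Proposition 4.3 and (3.3) give
$$G(h^\rho)+G_2\le C\mathcal J_1\lesssim H\lesssim S. \tag{C.1}$$
Hence $\Sigma_\rho\lesssim S^{-1}\asymp H^{-1}$. The reverse bound follows from $\Sigma_\rho\ge\Sigma(h^\rho)$. $\square$

### C.2 Proof of Theorem 4.5

Let $s_k=q_k\rho/(\rho+\lambda_k)$, with $s_k=q_k$ if $\rho=\infty$ and with $s_{-1}=0$. Then $s_k$ is within a factor two of $\min(q_k,\rho p_k)$. Put
$$\bar k=\frac{\sum_kks_k}{\sum_ks_k},\qquad V=\sum_k(k-\bar k)^2s_k .$$
Inverting $S(h^\rho)=\sum_ks_kt_kt_k^\top$ shows that $\sigma_1^2(\rho)=G(g)$, with $g_k=(k-\bar k)s_k/(q_kV)$. By Proposition 4.3,
$$\sum_k\xi_k\lesssim\sigma_1^2(\rho)\le C\sum_k(k+1)\xi_k,\qquad \xi_k=g_k^2\nu_k=\frac{(k-\bar k)^2s_k^2}{V^2}\Big(\frac1{p_k}+\frac1{q_k}\Big).$$
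By (3.3), $\sigma_2^2(\rho)\le\rho^{-1}\sum_k\xi_k\lesssim\sigma_1^2(\rho)/\rho$. It remains to evaluate $\sigma_1^2(\rho)$. Theorem 4.4 and (4.1) already give $\sigma_1^2(\rho)\gtrsim\gamma^{m-1}$.

*Step 1. The weights.* Let $s_*=\min(s_\ell,s_{\ell+1})$. Proposition 4.2, (A.6) and $\rho\ge\rho_0$ give
$$s_{\ell+1}\asymp\gamma^{1-\varphi},\qquad s_*\gtrsim\gamma^{1-m},\qquad s_{\ell-1}\lesssim s_\ell,\qquad s_k\lesssim\gamma s_{\ell-1}\ \ (k\le\ell-2).$$
They also give $\sum_{k\ge\ell+2}k^3s_k\le C\gamma^{2-\varphi}\lesssim s_*$. Consequently $0\le\bar k\lesssim1$.

For distinct $j,k$, one of the two is at distance at least $1/2$ from $\bar k$, so $V\ge\frac14\min(s_j,s_k)$. On the other hand, $V$ can only increase if $\bar k$ is replaced by whichever of $\ell,\ell+1$ has the larger weight. These two observations show that
$$V\asymp s_{\ell-1}+s_*. \tag{C.2}$$

*Step 2. The terms $k\ge\ell$.* We have $|k-\bar k|s_k\le2V$ for every $k$. This is immediate if $|k-\bar k|\ge1/2$. Otherwise all other integers are at distance at least $1/2$ from $\bar k$, and it follows from $\sum_j(j-\bar k)s_j=0$. Hence
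$$\xi_\ell+\xi_{\ell+1}\le8/p_\ell+8/q_{\ell+1}\lesssim\gamma^{m-1}.$$
By (A.6) and (C.2),
$$\sum_{k\ge\ell+2}(k+1)\xi_k\lesssim V^{-2}\gamma^{2-\varphi}\lesssim\gamma^{2m-\varphi}\le\gamma^{m-1}.$$
This proves the theorem when $\ell=0$.

*Step 3. The terms $k<\ell$.* Suppose $\ell\ge1$. By Step 1,
$$\sum_k(k-\ell+1)s_k\ge\tfrac12\sum_{k\ge\ell}s_k\gtrsim\sum_ks_k ,$$
so $\bar k-(\ell-1)\asymp1$. Therefore $\xi_{\ell-1}\asymp s_{\ell-1}^2/(p_{\ell-1}V^2)$.

For $k\le\ell-2$, we use $s_k^2/p_k\asymp\min(\lambda_k,\rho)^2p_k$ and $\min(\lambda_k,\rho)\le\gamma^{-1}\min(\lambda_{k+1},\rho)$. With (A.6), these give $s_k^2/p_k\lesssim s_{k+1}^2/p_{k+1}$, and hence $\xi_k\lesssim\xi_{\ell-1}$. Using (C.2), we arrive at
$$\sigma_1^2(\rho)\asymp\gamma^{m-1}+p_{\ell-1}^{-1}\min(1,s_{\ell-1}/s_*)^2 .$$

Here $s_*$ may be replaced by $s_{\ell+1}$. Indeed, if $\rho\ge\lambda_\ell$, then $s_\ell\asymp1\gtrsim s_{\ell+1}$. If $\rho<\lambda_\ell$, then $p_{\ell-1}^{-1}(s_{\ell-1}/s_\ell)^2\asymp p_{\ell-1}/p_\ell^2\asymp\gamma$, which is absorbed by the first term.

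Substituting $p_{\ell-1}\asymp\gamma^{1+2\varphi}$, $s_{\ell-1}\asymp\min(\gamma^\varphi,\rho\gamma^{1+2\varphi})$ and $s_{\ell+1}\asymp\gamma^{1-\varphi}$ gives
$$\sigma_1^2(\rho)\asymp\gamma^{m-1}+\min\{\gamma^{-1-2\varphi},\ \gamma^{2\varphi-3},\ \rho^2\gamma^{4\varphi-1}\}.$$
The minimum of the first two entries is $\gamma^{-1-2m}$. $\square$

## D Proof of Theorem 4.8

Here $\gamma$ is small and fixed while $n\to\infty$. For $\theta\in\Theta_\gamma$, the exponent $-\theta_1/\theta_2=L+O(1/a)$ has integer part $\ell$. Moreover $e^{\theta_2}$, $\lambda_\ell$ and $\lambda_{\ell+1}$ are within constant factors of their values at $\theta^\circ$. So the results of Section 4.1 hold throughout $\Theta_\gamma$, with the same $\gamma$, $\varphi$ and $H$.

### D.1 From finite to stationary processes

We use local convergence in the sense of Georgii and Zessin (1993). Call $f$ *tame* if, for some $r$ and $A$, it depends only on $x_{r\mathcal B}$ and satisfies $|f(x)|\le A^{1+n(x_{r\mathcal B})}$.

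**Lemma D.1.** *Let $X_n$ have parameter $\theta_n$, where $\theta_n\to\theta$ in $\Theta_\gamma$, and let $E_n$ be events with $\inf_n\mathrm P(E_n)>0$. Let $U_n$ be independent and uniform on $W_n$, and let $Y_n$ have the law of $X_n-U_n$ given $E_n$. Then there is a stationary Strauss process $Y$ with parameter $\theta$ such that, along a subsequence, $\mathrm Ef(Y_n)\to\mathrm Ef(Y)$ for all tame $f$. Along the same subsequence, for bounded tame $f$,*
$$\frac1{|W_n|}\mathrm E\Big[\sum_{u\in X_n}f\big((X_n\setminus u)-u\big)\,\Big|\,E_n\Big]\to\mathrm E\,f(Y)\lambda(0,Y). \tag{D.1}$$

*Proof.* The normalizing constant in (2.2) is at least one. So the restriction of $Y_n$ to any ball has $\mu$-density at most $(e\beta)^{n(x)}/\mathrm P(E_n)$. Divide these densities by $(e\beta)^{n(x)}$, and apply weak-$*$ compactness in $L^\infty(\mu)$ with a diagonal argument over the radius. This gives a point process $Y$ and the stated convergence for tame $f$. The process $Y$ is stationary, because the total variation distance between $U_n$ and any fixed translate of $U_n$ tends to zero.

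Let $f$ be bounded and tame. Up to a boundary term that tends to zero, the left side of (D.1) equals $\mathrm E\tilde f(Y_n)$, where
$$\tilde f(x)=\sum_{u\in x\cap[0,1]^d}f\big((x\setminus u)-u\big).$$
Since $\tilde f$ is tame, the left side converges to $\mathrm E\tilde f(Y)$.

For $h(u,x)=f(x-u)$, formula (3.1) gives $\operatorname{Var}I_{W_n}(h)=O(|W_n|)$, since the integrands are bounded and vanish for distant $u,v$. Thus $\mathrm E[I_{W_n}(h)\mid E_n]=o(|W_n|)$. The conditional mean of the integral in $I_{W_n}(h)$, divided by $|W_n|$, converges to $\mathrm Ef(Y)\lambda(0,Y)$. This proves (D.1).

Comparing the two limits gives $\mathrm E\tilde f(Y)=\mathrm Ef(Y)\lambda(0,Y)$ for all bounded tame $f$. This is the Palm form of (2.1) for a stationary process. $\square$

### D.2 The lower bound

We use Le Cam's two-point method. Let $y=(-\ell/2,1)^\top$ and $\tau_0=1/\|y\|$. The parameters $\theta^\circ+\tau y$, $0\le\tau\le\tau_0$, lie in $\Theta_\gamma$. They form an exponential family with canonical statistic
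$$Z_n=n_2(X_n)-\frac\ell2\,n(X_n)=\frac12\sum_{u\in X_n}\{n(u,X_n)-\ell\}.$$
Its mean $M_n(\tau)$ is nondecreasing in $\tau$.

Apply the GNZ formula and then Lemma D.1 with $E_n$ the sure event. For fixed $\tau$, every limit point of $M_n(\tau)/|W_n|$ equals $\frac12\sum_k(k-\ell)q_k$ for some stationary Strauss process. By Proposition 4.2 and (A.6), the absolute value of this sum is $\lesssim\gamma^\varphi+\gamma^{1-\varphi}\asymp\gamma^m$. So, for a constant $C_1$ and all large $n$,
$$M_n(\tau_0)-M_n(0)\le\Delta_n:=a^{C_1}\gamma^m|W_n| .$$

Divide $[0,\tau_0]$ into $N_n=\lceil(a\Delta_n)^{1/2}\rceil$ equal intervals. On one of them, say $[\tau,\tau']$, the increment of $M_n$ is at most $\Delta_n/N_n$. The two Kullback-Leibler divergences between the laws at its endpoints sum to
$$(\tau'-\tau)\{M_n(\tau')-M_n(\tau)\}\le\tau_0\Delta_n/N_n^2\le\tau_0/a .$$
By Pinsker's inequality, these laws are within $1/3$ in total variation when $\gamma$ is small.

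Since $k_0\ge\ell\ge1$, each of the three vectors $z$ satisfies $|z^\top y|\ge1/2$. The two values of $z^\top\theta$ therefore differ by at least $\tau_0/(2N_n)$. Under one of the two laws, any estimator then has error at least $\tau_0/(4N_n)$ with probability at least $1/3$. As $|W_n|/N_n^2\to a^{-C_1-1}\gamma^{-m}$, this proves (i).

### D.3 The upper bound

By compactness, it suffices to bound the probability in (ii) along some subsequence of an arbitrary sequence of window indices and parameters $\theta_n\to\theta$ in $\Theta_\gamma$. The constants below do not depend on that sequence.

*Step 1. The score.* Let $s_{W_n}$ be the logistic score at $\theta_n$. It has mean zero. Its covariance is the sum of $\operatorname{Var}I_{W_n}(h^\rho)$, given by (3.1), and the Poisson term $\rho^{-1}\mathrm E\int_{W_n}h^\rho(h^\rho)^\top\lambda^2\,\mathrm du$.

Take $E_n$ in Lemma D.1 to be the sure event. After division by $|W_n|$, the covariance is the expectation of a tame function of $Y_n$, up to vanishing errors from the boundary and from replacing $\theta_n$ by $\theta$. Along a subsequence it therefore converges to $G(h^\rho)+G_2$ for a stationary Strauss process. By (C.1) and Markov's inequality, there is $C_2$ such that, for large $n$ in the subsequence,
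$$\|H^{-1/2}s_{W_n}\|\le a^{C_2}|W_n|^{1/2} \tag{D.2}$$
with probability at least $1-1/a$.

*Step 2. The curvature.* For a sufficiently large constant $C$, the following hold with probability tending to one:

- at least $a^{-C}|W_n|$ data points have exactly $\ell$ neighbours;
- the set $\{u\in W_n:n(u,X_n)=\ell+1\}$ has volume at least $a^{-C}|W_n|$.

If not, apply Lemma D.1 along a subsequence with $E_n$ one of the two failure events. This produces a stationary Strauss process with $q_\ell\le a^{-C}$ or $p_{\ell+1}\le a^{-C}$, contrary to Proposition 4.2.

Given $X_n$, the number of dummy points in the second set is Poisson distributed. It is therefore at least $\rho_0a^{-C}|W_n|/2$ with probability tending to one.

A data or dummy point with count $k$ contributes $t_kt_k^\top\rho\lambda_k/(\rho+\lambda_k)^2$ to the negative Hessian of $\mathsf{LRL}_{W_n}$. At parameters $\theta'$ with $\|\theta'-\theta_n\|\le1$, the scalar factor is at least $c\gamma^\varphi$ for $k=\ell$, and at least $c\gamma^{1-\varphi}$ for $k=\ell+1$. So there is $C_3$ such that, with probability tending to one,
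$$-\nabla^2\mathsf{LRL}_{W_n}(\theta')\ge a^{-C_3}|W_n|H\qquad\text{whenever }\|\theta'-\theta_n\|\le1. \tag{D.3}$$

*Step 3. Conclusion.* Write $\zeta=\|H^{1/2}(\theta'-\theta_n)\|$. When (D.2) and (D.3) hold and $\|\theta'-\theta_n\|\le1$, Taylor's formula gives
$$\mathsf{LRL}_{W_n}(\theta')-\mathsf{LRL}_{W_n}(\theta_n)\le a^{C_2}|W_n|^{1/2}\zeta-\tfrac12a^{-C_3}|W_n|\zeta^2 .$$
The right side is negative on the ellipse $\zeta=3a^{C_2+C_3}|W_n|^{-1/2}$, which lies within distance one of $\theta_n$ for large $n$. By concavity and (D.3), the maximizer exists, is unique, and lies inside this ellipse. This proves (ii). $\square$
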